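# A fourth-power law, up to logarithms, for monotone equations whose Jacobian is close to a scalar matrix in the Frobenius norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent accelerated double step-length method for monotone equations replaces the Jacobian by the scalar matrix nearest to a Broyden update in the Frobenius norm. We ask how much any derivative-free method can gain when a scalar model is accurate. Let $E$ be monotone and $\vartheta\phi$-Lipschitz on $\mathbb R^n$, with $\|J_E-\phi I\|_F\le\kappa\phi$ almost everywhere and $2\le\vartheta\le1+\kappa$. Suppose that a closed convex set $P$ contains a zero of $E$ within distance $R$ of the starting point. These constants are known, and only evaluations of $E$ are counted. We give a deterministic method that finds $x\in P$ with $\|E(x)\|\le\varepsilon\phi R$ in $O(\vartheta\kappa^4\log^9(\kappa/\varepsilon))$ evaluations. This bound is independent of $n$ and requires no error bound, strong monotonicity, or continuity of the Jacobian. We then show that the fourth power is necessary. For large $\kappa$, small $\varepsilon$, and large $n$, every randomized method needs $\vartheta\min\{1/\varepsilon,\kappa^4\}$ evaluations, up to powers of $\log\kappa$, even when $P=\mathbb R^n$. The obstruction is nonlinear, since unconstrained affine problems need only $O(\kappa^2\log(1/\varepsilon))$ evaluations. The results are applied to fixed points of nonexpansive mappings.

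**Keywords:** Frobenius norm; monotone equations; convex constraints; lower complexity bound; Picard-Mann iteration

**Mathematics Subject Classification:** 47H05, 65H10, 90C56, 90C60

## 1. Introduction

Saddle-point, equilibrium, and fixed-point problems can often be written as

$$E(x)=0,\quad x\in P,\tag{1.1}$$

where $P\subseteq\mathbb R^n$ is closed and convex and $E:\mathbb R^n\to\mathbb R^n$ is monotone. When $n$ is large, one wants methods that use only values of $E$ and whose evaluation counts do not grow with $n$.

Abdullahi et al. [1] proposed a derivative-free method for (1.1) that combines the projection step of Solodov and Svaiter [2] with the Picard-Mann process of Khan [3]. Its acceleration parameter $\phi_k$ minimizes $\|B_k-\phi I\|_F$, where $B_k$ is a Broyden update. Their theorems give global convergence for Lipschitz mappings and a Q-linear rate under a local error bound. The design rests on the premise that a scalar matrix approximates the Jacobian in the Frobenius norm, but the quality of this approximation does not enter the theorems.

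Without such a premise, the limits are known. For unconstrained Lipschitz monotone equations, Yoon and Ryu [4] and Lee and Kim [5] reached a relative residual $\varepsilon$ in $O(1/\varepsilon)$ evaluations. Affine examples show that this order is optimal in high dimension; see Nemirovsky [6] and Park and Ryu [7]. For nonexpansive fixed-point problems, Huang et al. [8] obtained $O(n\log(1/\varepsilon))$ evaluations, a bound that grows with the dimension.

Frobenius-type bounds are known to help under further assumptions. Moret [9] proved superlinear estimates for GMRES on invertible compact perturbations of a scalar operator, and Blechta [10] extended them. Liu et al. [11] exploited decay of the Hessian spectrum for quadratics and for objectives with a Lipschitz Hessian. Jiang and Mokhtari [12] obtained a global superlinear rate in terms of the Frobenius error of an initial Jacobian model, assuming strong monotonicity and a Lipschitz Jacobian. Without strong monotonicity, their rate is sublinear.

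To our knowledge, the value of a Frobenius-accurate scalar model for merely monotone nonlinear equations has not been determined. We study solvable monotone problems with Lipschitz constant $\vartheta\phi$ and $\|J_E-\phi I\|_F\le\kappa\phi$ (Assumption 2.1), counting evaluations and not arithmetic. The contributions are as follows.

- For every closed convex $P$, a deterministic method reaches relative residual $\varepsilon$ in $O(\vartheta\kappa^4\log^9(\kappa/\varepsilon))$ evaluations, without an error bound (Theorem 3.5).
- For large $\kappa$, small $\varepsilon$, and large $n$, every randomized method needs
$$\Omega\Big(\min\Big\{\vartheta,\frac{\kappa}{\log^2\kappa}\Big\}\min\Big\{\frac1\varepsilon,\frac{\kappa^4}{\log^4\kappa}\Big\}\Big)$$
evaluations, already for $P=\mathbb R^n$ (Theorem 4.4).
- In this range, the unconstrained complexity is therefore $\vartheta\min\{1/\varepsilon,\kappa^4\}$ up to powers of $\log(\kappa/\varepsilon)$. The same law holds with $\vartheta=2$ for nonexpansive fixed-point problems (Corollaries 4.5 and 5.1).
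- Affine examples cannot give this lower bound. The method of [1], with fixed parameters, can need $\Omega(\varepsilon^{-2})$ iterations even when $\kappa=2$ (Section 5.2).

Section 2 describes the problem class and the algorithm, and Section 3 analyzes its convergence. Section 4 proves the lower bound. Section 5 contains the application and comparisons, and Section 6 concludes.

## 2. Motivation and algorithm description

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_X$ is the projection onto a closed convex set $X$, and constants hidden in $O(\cdot)$ are absolute. The following assumption makes the premise of [1] quantitative.

**Assumption 2.1.** *We are given $x_0\in P$, $R>0$, $\phi>0$, $\kappa\ge1$, and $\vartheta\in[2,1+\kappa]$ such that:*

*(A1) Problem (1.1) has a solution $x^*$ with $\|x^*-x_0\|\le R$.*

*(A2) $E$ is monotone and $\vartheta\phi$-Lipschitz on $\mathbb R^n$.*

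*(A3) The Jacobian satisfies $\|J_E(x)-\phi I\|_F\le\kappa\phi$ for almost every $x\in\mathbb R^n$.*

Condition (A3) already bounds the Lipschitz constant by $(1+\kappa)\phi$, so larger values of $\vartheta$ add nothing.

For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point $x\in P$ with $\|E(x)\|\le\varepsilon\phi R$. A *method* knows $P$, $\varepsilon$, and the given data, and may evaluate $E$ at adaptively chosen points of $\mathbb R^n$. Its cost is the number of evaluations.

In Sections 2 and 3 we replace $E$ by $E(x_0+Rx)/(\phi R)$. Thus $x_0=0$ and $\phi=R=1$. We put $X=P\cap\{x:\|x\|\le1\}$.

### 2.1. Reduction to a cocoercive mapping

By Minty's theorem [13], $I+E$ is a bijection of $\mathbb R^n$. The Yosida approximation $F$ of $E$ is defined by

$$F(z+E(z))=E(z),\quad z\in\mathbb R^n.$$

**Lemma 2.2.** *Under Assumption 2.1, the following statements hold.*

*(a) $F(x^*)=0$, and $(F(y)-F(y'))^\top(y-y')\ge\|F(y)-F(y')\|^2$ for all $y,y'$.*

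*(b) $\|E(y)\|\le(1+\vartheta)\|F(y)\|$ for all $y$.*

*(c) $\|J_F-\frac12I\|_F\le\kappa/2$ almost everywhere.*

*(d) Given $c\in\mathbb R^n$ and $\eta\in(0,1)$, one can find a point $y$ with $\|y-c\|\le\eta$, together with the exact value $F(y)$, in $O(\vartheta\log(\vartheta(2+\|c\|)/\eta))$ evaluations of $E$.*

*Proof.* Part (a) follows from monotonicity. If $y=z+E(z)$, then $y-z=E(z)=F(y)$, which gives (b).

The mapping $I+E$ is bi-Lipschitz. Hence, for almost every $y$,

$$J_F(y)-\tfrac12I=\tfrac12(J_E(z)-I)(I+J_E(z))^{-1}.$$

The last factor has spectral norm at most one, which proves (c).

For (d), let $G(z)=z+E(z)-c$. This mapping is $1$-strongly monotone and $(1+\vartheta)$-Lipschitz. Its zero $z^*$ satisfies $\|z^*-x^*\|\le\|c-x^*\|$, so $\|z^*\|\le2+\|c\|$. Starting from $0$, apply Korpelevich's extragradient steps $\bar z=z-sG(z)$, $z^+=z-sG(\bar z)$, with $s=1/(2+2\vartheta)$. Then

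$$\begin{aligned}\|z^+-z^*\|^2&=\|z-z^*\|^2-\|z-\bar z\|^2+\|z^+-\bar z\|^2-2sG(\bar z)^\top(\bar z-z^*)\\&\le\|z-z^*\|^2-\tfrac34\|z-\bar z\|^2-2s\|\bar z-z^*\|^2\le(1-s)\|z-z^*\|^2.\end{aligned}$$

Stop when $\|G(z)\|\le\eta$, and take $y=z+E(z)$. ∎

### 2.2. The algorithm

By Lemma 2.2(c), a convex set on which $F$ is small can be long in only about $\kappa^2$ directions. The algorithm collects such directions in a subspace $V$ and regularizes the problem on $V^\perp$. The difficulty is that the set of points with small residual need not be convex. We therefore add a point to $V$ only after obtaining a certificate for it that survives convex combinations.

The parameters are

$$\bar\varepsilon=\frac{\varepsilon}{1+\vartheta},\quad m=\lceil4\kappa^2\rceil,\quad\ell=\Big\lceil\log_2\frac{16m}{\bar\varepsilon^2}\Big\rceil,\quad K=m\ell,\quad\mu=\frac{m}{(3000K)^2},\quad\tau=\mu\bar\varepsilon^2,\tag{2.1}$$

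and $M=\lceil C_0m\ell^3\rceil$, where $C_0$ is an absolute constant fixed in Lemma 3.1. Note that $\ell=O(\log(\kappa/\varepsilon))$. We write $Q$ for the orthogonal projector onto $V^\perp$.

The inner routine is Levin's centre-of-gravity method [14] for a Gaussian measure. Its last step forms an accuracy certificate in the sense of Nemirovski et al. [15].

**Algorithm 1: The inner routine $\mathrm{Solve}(V,b)$.**

**Input.** A subspace $V$ and a vector $b\in V^\perp$. Define $H(y)=F(y)+\mu Qy-b$ and $\Pi(y)=P_X[y-H(y)]$. Set $c=0$ and $D=1$.

1. Set $\eta=\sqrt\mu D/4$, $\sigma=\eta/\sqrt{2\log(2M)}$, and $\Omega_0=\mathbb R^n$. Let $\Gamma$ be the Gaussian measure with mean $c$ and covariance $\sigma^2Q+(I-Q)$.

2. For $i=1,\dots,M$, let $c_i$ be the centroid of $\Gamma$ restricted to $\Omega_{i-1}$. Use Lemma 2.2(d) to find $y_i$ and $F(y_i)$ with $\|y_i-c_i\|\le\eta$. If $\|y_i-\Pi(y_i)\|\le\tau/2$, return $\Pi(y_i)$. Otherwise, set
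$$g_i=\frac{y_i-\Pi(y_i)}{\|y_i-\Pi(y_i)\|},\qquad\Omega_i=\{z\in\Omega_{i-1}:g_i^\top(z-c_i)\le0\}.$$

3. Let $Y=\{z\in X:\|Qz-c\|\le D\}$. Choose a probability vector $(\lambda_i)$ minimizing $\max_{z\in Y}\sum_i\lambda_ig_i^\top(c_i-z)$. Replace $c$ by $Q\sum_i\lambda_iy_i$ and $D$ by $D/2$, and go to Step 1.

**Algorithm 2: Certified subspace method.**

**Step A.** Set $V=\{0\}$.

**Step B.** Set $a=\mathrm{Solve}(V,0)$ and $v=-\mu Qa$.

**Step C.** Set $r=\max\{\|Qa\|,\bar\varepsilon\}$ and $b_1=-2v$. For $j=1,\dots,\ell$, compute

$$a_j=\mathrm{Solve}(V,b_j),\qquad v_j=b_j-\mu Qa_j,\qquad b_{j+1}=2\mu Qa_j.$$

As soon as $\|Qa_j\|>4r$, replace $(a,v)$ by $(a_j,v_j)$ and restart Step C.

**Step D.** If $r=\bar\varepsilon$, return $a$. Otherwise, replace $V$ by $V+\mathbb Ra$ and go to Step B.

**Remark 2.3.** Each solve in Step C is asked to cancel twice the regularization error of the preceding one. With weights $2^{-j}$, these errors telescope. A pass of Step C therefore either certifies $a$ or finds a point more than four times as far from $V$.

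## 3. Analysis of convergence

Assumption 2.1 holds throughout this section. We use Grünbaum's inequality in the following form [16, Lemma 5.12]: under a probability measure with a log-concave density, every closed half-space containing the centroid has measure at least $1/\mathrm e$.

**Lemma 3.1.** *Let $C_0$ be sufficiently large and $\dim V\le m\ell^2$. After $O(\vartheta m\ell^5)$ evaluations, Algorithm 1 returns a point $y\in X$ such that*

$$F(y)^\top(y-z)\le(b-\mu Qy)^\top(y-z)+\tau\quad\text{for all }z\in X.\tag{3.1}$$

*Proof.* Let $\Delta y$, $\Delta F$, and $\Delta H$ denote differences between two points and between the corresponding values. We have $\|\Delta H\|^2\le2\|\Delta F\|^2+2\mu^2\|Q\Delta y\|^2$ and $\mu\le1/2$. Thus Lemma 2.2(a) gives

$$\|\Delta y-\Delta H\|^2\le\|\Delta y\|^2-\mu\|Q\Delta y\|^2.\tag{3.2}$$

Suppose that $y=\Pi(y_i)$ is returned. For $z\in X$, the projection inequality and (3.2) give

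$$H(y)^\top(y-z)\le\big(y_i-H(y_i)-y+H(y)\big)^\top(y-z)\le2\|y_i-y\|\le\tau.$$

This is (3.1). It remains to bound the cost.

By Brouwer's theorem, $\Pi$ has a fixed point $y^*\in X$. From (3.2), $\|\Pi(y_i)-y^*\|^2\le\|y_i-y^*\|^2-\mu\|Q(y_i-y^*)\|^2$. Expanding the left side yields

$$2(y_i-\Pi(y_i))^\top(y_i-y^*)\ge\|y_i-\Pi(y_i)\|^2+\mu\|Q(y_i-y^*)\|^2.$$

Hence, whenever $g_i$ is defined,

$$g_i^\top(y_i-y^*)\ge\sqrt\mu\,\|Q(y_i-y^*)\|\qquad\text{and}\qquad g_i^\top(y_i-y^*)>\tau/4.\tag{3.3}$$

We show by induction that $y^*\in Y$ and $\eta>\tau/16$ in every pass through Steps 1–3. Both statements hold in the first pass. Suppose that they hold in a pass that reaches Step 3. By Grünbaum's inequality,

$$\mathrm e^{-i}\le\Gamma(\Omega_i)\le(1-1/\mathrm e)^i.\tag{3.4}$$

Assume that some $z\in Y$ satisfies $g_i^\top(c_i-z)\ge\eta$ for all $i\le M$. Let $\Gamma'$ be the Gaussian measure with mean $z$ and covariance $\sigma^2I$. A union bound gives $\Gamma'(\Omega_M)\ge1-M\mathrm e^{-\eta^2/(2\sigma^2)}=1/2$. By the data-processing inequality for relative entropy,

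$$\mathrm{KL}(\Gamma'\|\Gamma)\ge\Gamma'(\Omega_M)\log\frac1{\Gamma(\Omega_M)}-\log2\ge\frac M5-\log2.$$

On the other hand, the formula for the relative entropy of two Gaussians gives

$$\mathrm{KL}(\Gamma'\|\Gamma)\le\frac12+\dim V\cdot\log\frac1\sigma+\frac{D^2}{2\sigma^2}\le\frac12+m\ell^2\log\frac1\sigma+\frac{16\log(2M)}{\mu}.$$

Since $1/\mu=O(m\ell^2)$ and $\eta>\tau/16$, the right side is $O(m\ell^2(\ell+\log C_0))$. The two estimates contradict each other when $C_0$ is a large absolute constant.

No such $z$ exists, so the minimax theorem shows that the weights in Step 3 satisfy $\sum_i\lambda_ig_i^\top(c_i-z)\le\eta$ on $Y$. In particular,

$$\sum_i\lambda_ig_i^\top(y_i-y^*)\le2\eta.$$

By (3.3), $\|Q(\sum_i\lambda_iy_i-y^*)\|\le2\eta/\sqrt\mu=D/2$ and $\eta>\tau/8$. This completes the induction. Since $\eta$ is halved in each pass, there are $O(\log(1/\tau))=O(\ell)$ passes.

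Finally, put $d=c_i-c$. The covariance of $\Gamma$ is at most $I$. Jensen's inequality and (3.4), which is valid for every cut made, give

$$\mathrm e^{\|d\|^2}\le\frac1{\Gamma(\Omega_{i-1})}\int\mathrm e^{d^\top(z-c)}\,d\Gamma(z)\le\mathrm e^{M+\|d\|^2/2}.$$

Also $\|c\|\le2$, so $\|c_i\|\le2+\sqrt{2M}$. Each use of Lemma 2.2(d) therefore costs $O(\vartheta\ell)$ evaluations, and the total is $O(\ell\cdot M\cdot\vartheta\ell)$. ∎

Call $a\in X$ *$G$-certified* if there is a finitely supported probability measure $\pi$ on $X$ such that

$$\pi(\{a\})\ge\frac12\qquad\text{and}\qquad\int F(y)^\top(y-z)\,d\pi(y)\le G\quad\text{for all }z\in X.\tag{3.5}$$

**Lemma 3.2.** *Let $\dim V\le m\ell^2$. After Step B, Algorithm 2 reaches Step D within $\ell$ passes of Step C. The point $a$ is then $50\mu r^2$-certified.*

*Proof.* Each restart multiplies $r$ by more than four, and $\bar\varepsilon\le r\le1$. This bounds the number of passes.

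We claim that $\|v\|\le3\mu r$ at the start of each pass. This is clear after Step B. If it holds at the start of a pass, then every $b_j$ passed to Algorithm 1 has norm at most $8\mu r$. A restart with new radius $r'>4r$ gives $\|v_j\|\le8\mu r+\mu r'\le3\mu r'$, which proves the claim.

In the last pass, put $(a_0,v_0)=(a,v)$. For $0\le j\le\ell$ we have $v_j\in V^\perp$, $\|v_j\|\le12\mu r$, and $\|Qa_j\|\le4r$. Thus (3.1) gives

$$F(a_j)^\top(a_j-z)\le48\mu r^2-v_j^\top z+\tau,\quad z\in X.\tag{3.6}$$

Since $v_0=-b_1/2$ and $v_j=b_j-b_{j+1}/2$ for $j\ge1$,

$$\Big\|\sum_{j=0}^\ell2^{-j}v_j\Big\|=2^{-\ell}\mu\|Qa_\ell\|\le\mu\bar\varepsilon^2.$$

Let $\pi$ give $a_j$ a weight proportional to $2^{-j}$. Then $\pi(\{a\})\ge1/2$. Averaging (3.6) gives the bound $48\mu r^2+2\mu\bar\varepsilon^2\le50\mu r^2$ in (3.5). ∎

**Lemma 3.3.** *If $\bar a$ is a convex combination of $G$-certified points, then $\|F(\bar a)\|\le4\sqrt G$.*

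*Proof.* Let $\alpha$ be the probability measure that represents the convex combination. Let $\pi$ be the corresponding mixture of certificates, and let $\bar y\in X$ be its mean. Then $\alpha\le2\pi$, and $\pi$ satisfies the integral inequality in (3.5).

Put $q(y,y')=(F(y)-F(y'))^\top(y-y')\ge0$. By Lemma 2.2(a),

$$\begin{aligned}\int\|F(y)-F(\bar a)\|^2d\alpha&\le\int q(y,\bar a)\,d\alpha=\frac12\iint q\,d\alpha\,d\alpha\\&\le2\iint q\,d\pi\,d\pi=4\int F(y)^\top(y-\bar y)\,d\pi\le4G.\end{aligned}$$

Moreover, $\int\|F\|^2d\alpha\le2\int F(y)^\top(y-x^*)\,d\pi\le2G$. The triangle inequality in $L^2(\alpha)$ gives $\|F(\bar a)\|\le(2+\sqrt2)\sqrt G$. ∎

The next lemma is the only place where the analysis uses the Frobenius bound.

**Lemma 3.4.** *Let $\rho\ge\bar\varepsilon$. Suppose that $p_0,\dots,p_K\in X$ satisfy $\operatorname{dist}(p_i,\operatorname{span}\{p_0,\dots,p_{i-1}\})\ge\rho$ for $1\le i\le K$. Then their convex hull contains a point $y$ with*

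$$\|F(y)\|\ge\frac{\rho\sqrt m}{51K}.$$

*Proof.* Mollification preserves the bound in Lemma 2.2(c) and approximates $F$ uniformly. We may therefore assume that $F$ is smooth and that this bound holds everywhere.

Let $A$ have columns $p_i-p_0$, $1\le i\le K$, and singular values $s_1\ge\dots\ge s_K$. Gram-Schmidt orthogonalization gives $\prod_is_i\ge\rho^K$, and $s_1\le2\sqrt K$. If $s_m<\rho/2$, then $\rho^K<(2\sqrt K)^m(\rho/2)^{K-m}$, that is, $2^\ell<4\sqrt{m\ell}/\rho$. This is impossible, because $2^{\ell/2}\ge4\sqrt m/\bar\varepsilon$ and $2^{\ell/2}\ge\sqrt\ell$. Hence $s_m\ge\rho/2$.

Let $w_1,\dots,w_K$ be independent, each with density $2K\sin^2(\pi Kt)$ on $[0,1/K]$. The random point $y=p_0+Aw$ lies in the convex hull. Put $\bar J=\mathbb E\,J_F(y)$, so that $\|\bar J-\frac12I\|_F\le\kappa/2$.

The variables $\xi_i=2\pi K\cot(\pi Kw_i)$ are independent, with mean zero and variance $4\pi^2K^2$. Integration by parts shows that the $i$th column of $\bar JA$ is $-\mathbb E[\xi_iF(y)]$. By Bessel's inequality,

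$$\|\bar JA\|_F\le2\pi K\big(\mathbb E\|F(y)\|^2\big)^{1/2}.$$

Let $U$ consist of the first $m$ left singular vectors of $A$. Then

$$\|\bar JA\|_F\ge s_m\|\bar JU\|_F\ge\frac\rho2\cdot\frac{\sqrt m-\kappa}2\ge\frac{\rho\sqrt m}8.$$

The result follows because $16\pi<51$. ∎

**Theorem 3.5.** *Let Assumption 2.1 hold, and let $0<\varepsilon\le1/2$. For every $n$ and every closed convex $P$, Algorithm 2 returns an $\varepsilon$-solution after*

$$O\big(\vartheta\kappa^4\log^9(\kappa/\varepsilon)\big)$$

*evaluations of $E$.*

*Proof.* A point added in Step D has distance exactly $r\in(\bar\varepsilon,1]$ from the current subspace $V$. Group the added points according to the interval $[\rho,2\rho)$, $\rho=2^i\bar\varepsilon$, that contains $r$. There are at most $\ell$ groups.

Suppose that some group reaches $K+1$ points, and consider the first time this happens. Before that addition, $\dim V\le K\ell=m\ell^2$, so Lemma 3.2 applies to all these points. They are $200\mu\rho^2$-certified. By Lemma 3.3, on their convex hull,

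$$\|F\|\le57\sqrt\mu\,\rho=\frac{57\rho\sqrt m}{3000K}<\frac{\rho\sqrt m}{51K}.$$

Taken in order of addition, these points satisfy the hypothesis of Lemma 3.4. This is a contradiction.

Hence at most $m\ell^2$ points are added, and the algorithm stops. By Lemmas 3.2 and 3.3, its output satisfies $\|F(a)\|\le4\sqrt{50\mu}\,\bar\varepsilon\le\bar\varepsilon$. By Lemma 2.2(b), $\|E(a)\|\le\varepsilon$.

Algorithm 1 is called at most $(m\ell^2+1)(\ell^2+1)$ times. By Lemma 3.1, the total cost is $O(\vartheta m^2\ell^9)$. ∎

## 4. Lower bound

We construct a mapping that reveals one new direction per evaluation and has a large residual until about $N$ directions are known. This chain principle, and the use of increasing offsets to enforce it, go back to Nemirovski and Yudin [17]; see also [18]. Hiding the chain by a random rotation follows [19, 20].

The usual linear shift chain has squared Frobenius norm about $N$. The new point is to reduce this to about $\sqrt N$, up to logarithms. We do so with a nonlinear smoothing of decreasing sequences that does not lengthen their support. Apart from Assumption 2.1, the notation of this section is independent of Sections 2 and 3.

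### 4.1. A monotone mapping on the simplex

Fix an integer $N\ge3$, and put $\delta=1/N$ and $\Lambda=1+\log(N+1)>2$. Let $\Sigma$ be the probability simplex in $\mathbb R^N$, with vertices $e_1,\dots,e_N$. For $u\in\Sigma$, define

$$U_k=\delta+\sum_{j>k}u_j\quad(0\le k\le N),\qquad r_k=\frac{u_k}{U_{k-1}}\in[0,1)\quad(1\le k\le N).$$

Since $r_k\le\log(U_{k-1}/U_k)$ and $U_0/U_N=N+1$,

$$\sum_{k=1}^N(r_k+\delta)\le\Lambda.\tag{4.1}$$

Let

$$g(t)=\int_\delta^t\Big(1+\frac{\log(s/\delta)}\Lambda\Big)ds,\qquad\omega(r)=\frac{\log(1+Nr)}{\Lambda^3}.$$

Then $1\le g'\le2$ on $[\delta,1+\delta]$ and $0\le\omega\le1/4$ on $[0,1]$. Define a mapping $C$, smooth near $\Sigma$, by

$$C_k(u)=k\delta-g(U_k)+U_{k-1}\,\omega(r_k)-\frac{u_k}4,\qquad1\le k\le N.\tag{4.2}$$

**Lemma 4.1.** *For $u\in\Sigma$, the following statements hold.*

*(a) $|C_k(u)|\le2$ for all $k$.*

*(b) If $j\ge2$ is the last index with $u_j>0$, then $C_j(u)-C_{j-1}(u)\ge3\delta/4$.*

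*(c) Put $\beta_k=2\Lambda^3(r_k+\delta)$. Then $\sum_k\beta_k\le2\Lambda^4$, and whenever $\sum_kh_k=0$,*

$$h^\top J_C(u)h\ge\frac14\|h\|^2+\sum_k\frac{h_k^2}{\beta_k}.$$

*Proof.* (a) We have $-2\sum_{j>k}u_j-u_k/4\le C_k\le1+(1+\delta)/4$.

(b) Here $U_j=\delta$ and $U_{j-1}=\delta+u_j$. Therefore $C_j\ge j\delta-u_j/4$, whereas

$$C_{j-1}\le(j-1)\delta-u_j+\frac{U_{j-2}-u_{j-1}}4=(j-1)\delta+\frac\delta4-\frac{3u_j}4.$$

(c) The first assertion is (4.1). Put $v_k=\sum_{j>k}h_j$. Then $v_0=v_N=0$ and $-2v_kh_k=h_k^2+v_k^2-v_{k-1}^2$. Summation by parts gives

$$\begin{aligned}-\sum_kg'(U_k)v_kh_k&=\frac12\sum_kg'(U_k)h_k^2+\frac12\sum_k\big(g'(U_{k-1})-g'(U_k)\big)v_{k-1}^2\\&\ge\frac12\|h\|^2+\sum_k\frac{r_k}{2\Lambda}v_{k-1}^2.\end{aligned}\tag{4.3}$$

The term $U_{k-1}\omega(r_k)$ contributes

$$\big(\omega(r_k)-r_k\omega'(r_k)\big)v_{k-1}h_k+\omega'(r_k)h_k^2\tag{4.4}$$

to the quadratic form. By concavity, $0\le\omega-r\omega'\le\omega$. Writing $t=\log(1+Nr)\in[0,\Lambda-1]$, we find

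$$r\omega'(r)=\frac{1-\mathrm e^{-t}}{\Lambda^3}\ge\frac t{\Lambda^3(1+t)}\ge\frac{t^2}{\Lambda^5}=\Lambda\,\omega(r)^2.$$

Thus the cross term in (4.4) has absolute value at most $\frac{r_k}{2\Lambda}v_{k-1}^2+\frac12\omega'(r_k)h_k^2$. Add (4.3), the terms (4.4), and the contribution $-\|h\|^2/4$ of the last term in (4.2). Since $\omega'(r_k)/2=1/\beta_k$, the result follows. ∎

### 4.2. The chain

Fix $\lambda\in[1/4,N]$, and let $L$ be the $N\times N$ matrix defined by $(Lw)_k=10\sum_{j>k}w_j$. For $x\in\mathbb R^N$, let $u=u(x)\in\Sigma$ and $w=w(x)\in\Sigma$ solve

$$\big(x+C(u)\big)^\top(u'-u)\ge0\quad\text{for all }u'\in\Sigma,\tag{4.5}$$

$$\big(L^\top(Lw-x)+\lambda C(w)\big)^\top(w'-w)\ge0\quad\text{for all }w'\in\Sigma.\tag{4.6}$$

By Lemma 4.1(c), $C$ is $\frac14$-strongly monotone on $\Sigma$. Both problems, and their restrictions to any face of $\Sigma$, therefore have unique solutions. Set

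$$Z(x)=Lw(x),\qquad S(x)=Z(x)+\lambda u(x).$$

The mapping $Z$ performs the smoothing, and the term $\lambda u$ advances the chain.

**Lemma 4.2.** *The following statements hold.*

*(a) $I-S$ is monotone and $(1+4\lambda)$-Lipschitz. If $\lambda=1/4$, then $S$ is nonexpansive.*

*(b) For every integer $p\ge1$, almost everywhere,*

$$\|J_u\|_F\le3\Lambda^2,\qquad\|J_Z\|_F^2\le\frac Np+1+\frac{200p\Lambda^4}\lambda.$$

*(c) $\|S(x)\|\le11N$ and $x^\top S(x)\le11\sqrt N\|x\|+4N$ for all $x$.*

*Proof.* (a) Adding the inequalities (4.5), or (4.6), at two points gives

$$-\Delta x^\top\Delta u\ge(\Delta C(u))^\top\Delta u,\qquad\Delta x^\top\Delta Z\ge\|\Delta Z\|^2+\lambda(\Delta C(w))^\top\Delta w.\tag{4.7}$$

By strong monotonicity of $C$, the mappings $u$ and $w$ are Lipschitz, and $-u/4$ and $Z$ are firmly nonexpansive. So is $I-Z$, which proves the first assertion. If $\lambda=1/4$, then $S$ is the difference of two firmly nonexpansive mappings. Each has the form $\frac12(I+T_i)$ with $T_i$ nonexpansive, so $S$ is nonexpansive.

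(b) Let $u$ and $w$ be differentiable at $x$. Apply (4.7) to $x+se_k$ and $x$, divide by $s^2$, and let $s\to0$.

For $h=J_ue_k$, Lemma 4.1(c) gives $-h_k\ge\frac14\|h\|^2+h_k^2/\beta_k$. Hence $|h_k|\le\beta_k$ and $\|h\|^2\le4\beta_k$. Summing over $k$ gives $\|J_u\|_F^2\le8\Lambda^4$.

Next, let $h=J_we_k$ and $z=Lh=J_Ze_k$, and evaluate the $\beta_j$ at $w(x)$. We obtain

$$z_k\ge\|z\|^2+\lambda\sum_jh_j^2/\beta_j.\tag{4.8}$$

Partition $\{1,\dots,N\}$ into $\lceil N/p\rceil$ intervals of length at most $p$. Let $\mathcal I$ be the interval containing $k$, and put $\beta(\mathcal I)=\sum_{j\in\mathcal I}\beta_j$. Since $z_{j-1}-z_j=10h_j$,

$$z_k\le\min_{i\in\mathcal I}|z_i|+10\sum_{j\in\mathcal I}|h_j|\le\frac{\|z\|}{\sqrt{|\mathcal I|}}+10\sqrt{\beta(\mathcal I)}\Big(\sum_j\frac{h_j^2}{\beta_j}\Big)^{1/2}.$$

The Cauchy-Schwarz inequality and (4.8) give $z_k^2\le(1/|\mathcal I|+100\beta(\mathcal I)/\lambda)z_k$. Therefore

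$$\|J_Ze_k\|^2\le z_k\le\frac1{|\mathcal I|}+\frac{100\beta(\mathcal I)}\lambda.$$

Sum over $k$ and use $\sum_j\beta_j\le2\Lambda^4$.

(c) The entries of $Z$ lie in $[0,10]$, so $\|Z\|\le10\sqrt N$. Taking $u'=(1/N,\dots,1/N)$ in (4.5) gives $x^\top u\le\|x\|/\sqrt N+4$. Both assertions follow from $\|u\|\le1$ and $\lambda\le N$. ∎

**Lemma 4.3.** *Let $1\le t\le N-1$, and suppose that $|x_j|\le\delta/100$ for all $j\ge t$. Then:*

*(a) $S(x)=S(x_1,\dots,x_t,0,\dots,0)\in\operatorname{span}\{e_1,\dots,e_t\}$.*

*(b) $\|x-S(x)\|\ge\lambda/(11\sqrt N)$.*

*Proof.* (a) Suppose that $j\ge2$ is the last index in the support of $u(x)$. Move mass from $j$ to $j-1$ in (4.5). By Lemma 4.1(b), $x_{j-1}-x_j\ge3\delta/4$, so $j\le t$.

If $j\ge2$ is the last index in the support of $w(x)$, the same argument applied to (4.6) gives

$$10\big(x_{j-1}-Z_{j-1}(x)\big)\ge3\lambda\delta/4.$$

Thus $x_{j-1}\ge3\delta/160>\delta/100$, and again $j\le t$.

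Consequently, $u(x)$ and $w(x)$ are the unique solutions of (4.5) and (4.6) on the face with vertices $e_1,\dots,e_t$. These restricted problems involve only $x_1,\dots,x_t$. The truncated vector also satisfies the hypothesis, which proves (a).

(b) Put $f=x-S(x)$ and $d=Le_N-Z(x)$, so that $\|d\|\le10\sqrt N$. Test (4.5) and (4.6) with $e_N$. By Lemma 4.1(a),

$$x^\top u\le x_N+4\le5,\qquad(x-Z)^\top d\le4\lambda.$$

By the proof of (a), $u_N=0$, and so $u^\top Le_N=10$. Furthermore,

$$u^\top Z=u^\top x-\lambda\|u\|^2-u^\top f\le5+\frac{\|f\|^2}{4\lambda}.$$

It follows that

$$f^\top d=(x-Z)^\top d-\lambda(10-u^\top Z)\le-\lambda+\frac{\|f\|^2}4.$$

Hence $10\sqrt N\|f\|+\|f\|^2/4\ge\lambda$. Since $\lambda\le N$, this is impossible if $\|f\|<\lambda/(11\sqrt N)$. ∎

### 4.3. The complexity bound

**Theorem 4.4.** *There are absolute constants $c,\varepsilon_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $2\le\vartheta\le1+\kappa$, and $0<\varepsilon\le\varepsilon_0$. Let $P=\mathbb R^n$, where $n$ exceeds a fixed polynomial in $\kappa$. For every deterministic or randomized method that makes at most*

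$$c\,\min\Big\{\vartheta,\frac\kappa{\log^2\kappa}\Big\}\,\min\Big\{\frac1\varepsilon,\frac{\kappa^4}{\log^4\kappa}\Big\}\tag{4.9}$$

*evaluations, there is a mapping $E$ satisfying Assumption 2.1 on which the method fails to return an $\varepsilon$-solution with probability at least $3/4$. If $\vartheta=2$, then $I-E/\phi$ can be taken nonexpansive.*

*Proof.* Set

$$\lambda=\min\Big\{\frac\vartheta8,\frac\kappa{500\log^2\kappa}\Big\},\qquad N=\Big\lfloor10^{-8}\lambda\min\Big\{\frac1\varepsilon,\frac{\kappa^4}{\log^4\kappa}\Big\}\Big\rfloor.$$

For suitable $\kappa_0$ and $\varepsilon_0$, we have $1/4\le\lambda\le N$, $3\le N\le\kappa^5$, and $\Lambda\le6\log\kappa$. For suitable $c$, the number (4.9) is at most $N-2$. By scaling, we may take $x_0=0$, $\phi=1$, and $R=12\sqrt N$.

*The mapping.* Let $W\in\mathbb R^{n\times N}$ have orthonormal columns $q_1,\dots,q_N$. Put $\nu=10^{-3}N^{-3/2}$ and

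$$\chi(s)=\min\Big\{1-\nu,\ \max\Big\{0,1-\frac{\nu s}{22N}\Big\}\Big\},\qquad E(x)=x-\chi(\|x\|)\,WS(W^\top x).$$

By Lemma 4.2(a), $\widetilde E(x)=x-WS(W^\top x)$ is monotone and $(1+4\lambda)$-Lipschitz. Almost everywhere,

$$J_E=(1-\chi)I+\chi J_{\widetilde E}+B,$$

where $B$ has rank at most one and norm at most $\nu\le1-\chi$, by Lemma 4.2(c). Thus $E$ is monotone, with Lipschitz constant at most $\max\{2,1+4\lambda\}\le\vartheta$. This proves (A2). If $\vartheta=2$, then $\lambda=1/4$, and the spectral norm of $I-J_E$ is at most $\chi+\nu\le1$.

To prove (A3), take $p=\lceil10N/\kappa^2\rceil$ in Lemma 4.2(b). For large $\kappa$,

$$\|J_Z\|_F^2\le\frac{\kappa^2}{10}+1+\frac{2000N\Lambda^4}{\lambda\kappa^2}+800\Lambda^4\le\frac{\kappa^2}4.$$

Also, $\lambda\|J_u\|_F\le108\lambda\log^2\kappa\le\kappa/4$. Hence $\|J_E-I\|_F\le\kappa/2+\kappa/4+\nu\le\kappa$.

The mapping $I-E$ is continuous and bounded, so Brouwer's theorem gives a zero $x^*$ of $E$. By Lemma 4.2(c), $\|x^*\|^2\le11\sqrt N\|x^*\|+4N$. Thus $\|x^*\|\le R$, which proves (A1).

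*Blind points.* For $1\le t\le N-1$, call $x$ *$t$-blind* if either $\|x\|\ge22N/\nu$, or $|q_j^\top x|\le\delta/100$ for all $j\ge t$. Define $E^t$ by the formula for $E$, with the columns $q_j$, $j>t$, replaced by zero. By Lemma 4.3(a) and the definition of $\chi$, we have $E(x)=E^t(x)$ at every $t$-blind point.

An $(N-1)$-blind point is not an $\varepsilon$-solution. Indeed, if $\|x\|>22N$, then $\|E(x)\|\ge11N>\varepsilon R$. Otherwise $\chi(\|x\|)=1-\nu$, and Lemma 4.3(b) gives

$$\|E(x)\|\ge\frac\lambda{11\sqrt N}-11N\nu\ge\frac\lambda{22\sqrt N}=\frac{\lambda R}{264N}>\varepsilon R.$$

*Random rotation.* Choose $W$ uniformly at random, independently of the method's random seed. We may assume that the method makes exactly $N-2$ evaluations, and we regard its output as point number $N-1$. Consider a simulated run in which the $t$th point $x^{(t)}$ is answered by $E^t(x^{(t)})$.

The point $x^{(t)}$ depends only on the seed and on $q_1,\dots,q_{t-1}$. Given these data, each $q_j$ with $j\ge t$ is uniform on the unit sphere of a space of dimension greater than $n-N$. Its squared inner product with $x^{(t)}$ therefore has conditional mean at most $\|x^{(t)}\|^2/(n-N)$. By Markov's inequality and a union bound, the probability that some $x^{(t)}$ is not $t$-blind is at most

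$$\frac{N^2(22N/\nu)^2(100N)^2}{n-N}.$$

This is at most $1/4$ when $n\ge10^{14}N^9$.

Outside this event, the simulated and actual runs coincide by induction, and the output is not an $\varepsilon$-solution. By averaging, some fixed $W$ gives failure probability at least $3/4$. ∎

For a monotone $\theta$-Lipschitz mapping on $\mathbb R^n$ with a zero $x^*$, the fast extragradient method [5] satisfies $\|E(x_k)\|\le2\theta\|x_0-x^*\|/k$, using two evaluations per step. Combining this with Theorems 3.5 and 4.4 gives the following result.

**Corollary 4.5.** *Let $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$. Under Assumption 2.1 with $P=\mathbb R^n$, the optimal number of evaluations, in the worst case over $n$, is*

$$\vartheta\min\{1/\varepsilon,\kappa^4\}$$

*up to powers of $\log(\kappa/\varepsilon)$. This holds for deterministic methods and for randomized methods with success probability $1/2$. If $\varepsilon\le\kappa^{-4}$, it also holds in the worst case over all closed convex sets $P$.*

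In particular, without a separate Lipschitz bound, that is, for $\vartheta=1+\kappa$, the unconstrained complexity is $\min\{\kappa/\varepsilon,\kappa^5\}$ up to the same factors.

## 5. Application description

### 5.1. Nonexpansive fixed-point problems

The Picard-Mann process [3] seeks a fixed point of a nonexpansive mapping $T$. In this case $E=I-T$ is monotone and $2$-Lipschitz, and (A3) with $\phi=1$ reads $\|J_T\|_F\le\kappa$. The case $\vartheta=2$ of the preceding results gives the following statement.

**Corollary 5.1.** *Let $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$. Consider nonexpansive mappings $T:\mathbb R^n\to\mathbb R^n$ with $\|J_T\|_F\le\kappa$ almost everywhere and a fixed point within distance $R$ of $x_0$. In the worst case over $n$, the optimal number of evaluations for finding $x$ with $\|x-T(x)\|\le\varepsilon R$ lies between absolute constant multiples of*

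$$\min\Big\{\frac1\varepsilon,\frac{\kappa^4}{\log^4\kappa}\Big\}\qquad\text{and}\qquad\min\Big\{\frac1\varepsilon,\kappa^4\log^9\frac\kappa\varepsilon\Big\}.$$

Thus the Frobenius bound saves at most a constant factor until $1/\varepsilon$ reaches $\kappa^4/\log^4\kappa$. Beyond that point, the cost grows only polylogarithmically.

### 5.2. Comparison with affine problems and the double step-length method

**Remark 5.2.** For affine $E$ and $P=\mathbb R^n$, $O(\kappa^2\log(1/\varepsilon))$ evaluations suffice. This is a determinant estimate in the style of [9].

Normalize as in Section 2, write $E(x)=Ax-b$, and apply the Arnoldi (full orthogonalization) method to $(A+\frac\varepsilon2I)x=b$. The solution of this system has norm at most one. Let $H_k$ be the Hessenberg matrix and $h_{j+1,j}$ the subdiagonal Arnoldi coefficients. Then $\sum_jh_{j+1,j}^2\le\kappa^2$. Every eigenvalue of $H_k$ has modulus at least $\varepsilon/2$, and by Schur's inequality at most $4\kappa^2$ of them have modulus below $1/2$. Unless the method has already solved the system, its residual norm is

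$$\varrho_k=\|b\|\,\frac{\prod_{j\le k}h_{j+1,j}}{|\det H_k|}\le\vartheta\Big(\frac{2\kappa}{\sqrt k}\Big)^k\varepsilon^{-4\kappa^2}.$$

This is at most $\varepsilon/4$ for some $k=O(\kappa^2\log(1/\varepsilon))$. Since $\|x_k\|\le1+2\varrho_k/\varepsilon$, we obtain $\|E(x_k)\|\le2\varrho_k+\varepsilon/2\le\varepsilon$.

**Remark 5.3.** Algorithm 2 of [1] does not attain the bound of Theorem 3.5, as the standard example of a slow rotation shows. Take

$$E(x)=(-2\varepsilon x_2,\,2\varepsilon x_1,\,x_3,\dots,x_n)^\top,\qquad P=\mathbb R^n,$$

with starting point $e_1$. Assumption 2.1 holds with $\phi=R=1$ and $\kappa=\vartheta=2$.

We use the parameter names of [1]. The iterates $x_k$ stay in the first coordinate plane, where $E$ is skew-symmetric. Hence $\phi_k$ is a convex combination of $1$ and $\gamma$. The trial point is $z_k=x_k-t_kE(x_k)$, with

$$t_k\le\bar t:=2\big(\zeta/\min\{1,\gamma\}+\xi\big).$$

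Since $E(z_k)^\top z_k=0$, the relaxed projection step gives

$$\|x_k\|^2\ge\|x_{k+1}\|^2\ge\|x_k\|^2-\|x_k-z_k\|^2\ge\|x_k\|^2-4\bar t^{\,2}\varepsilon^2.$$

Also $\|E(z_k)\|\ge\|E(x_k)\|=2\varepsilon\|x_k\|$. Reaching residual $\varepsilon$ therefore requires $\|x_k\|\le1/2$, and so at least $3/(16\bar t^{\,2}\varepsilon^2)$ iterations.

## 6. Conclusions, limitation, and future work

For solvable Lipschitz monotone equations, a scalar Jacobian model with relative Frobenius error $\kappa$ allows a number of evaluations that is polylogarithmic in the accuracy and independent of the dimension. This holds under any closed convex constraint and without an error bound. At high accuracy and in high dimension, the price is $\vartheta\kappa^4$ up to logarithms. No choice of step lengths, hybrid iteration, quasi-Newton update, or randomization lowers this power.

**Limitations and outlook:** Condition (A3) is global and is not assumed in the convergence theorems of [1]. It is useful only when $\kappa$ is small compared with a power of $n$. Algorithm 2 is a complexity result and has not been tested numerically. Its constants are large, it may evaluate $E$ outside $P$, and the work of computing centroids, projections, and certificate weights is not counted. The lower bound requires a dimension that is a large polynomial in $\kappa$.

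The logarithmic factors in the two bounds do not match. In particular, it remains open whether $\operatorname{poly}(\kappa)\log(1/\varepsilon)$ evaluations suffice.
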